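\documentclass[12pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Diff}{\operatorname{Diff}_c}
\newcommand{\disp}{\operatorname{disp}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Neural networks after a change of variables]{Positive and negative results for approximation using feedforward neural networks after a change of variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On a compact subset of $\R^d$ with nonempty interior, where $d\geq2$, there are continuous functions whose approximation by sums of $n$ ridge functions is arbitrarily slow. We ask whether this survives a change of variables, and prove that it does not. Up to a diffeomorphism of $\R^d$, every continuous function of norm one is uniformly within $\eps$ of a sum of $\mathcal{O}(d^4\log(1/\eps))$ ridge functions. We also prove that a compact set has empty interior if and only if a homeomorphism of $\R^d$ moves it to a set on which every continuous function is \emph{exactly} a sum of a fixed number of ridge functions. In contrast, the negative result for networks of arbitrary depth with rational or spline activation functions holds in all coordinate systems at once.
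\end{abstract}

\maketitle

\section{Introduction}

A feedforward neural network with one hidden layer, $n$ units and activation function $\sigma\in C(\R)$ computes an element of
\[
 \Sigma_n^{\sigma,d}=\bigg\{\sum_{k=1}^n c_k\,\sigma(w^k\cdot x-b_k)\colon w^k\in\R^d,\ c_k,b_k\in\R\bigg\}.
\]
Whatever $\sigma$ is, such a function is a sum of $n$ ridge functions, that is, it belongs to
\[
 R_n^d=\bigg\{\sum_{k=1}^n g_k(a^k\cdot x)\colon a^k\in\R^d,\ g_k\in C(\R)\bigg\}.
\]
For a compact set $K\subset\R^d$ and a class $A$ of functions, we write $E(f,A)_{C(K)}=\inf_{F\in A}\|f-F\|_{C(K)}$.

If $\sigma$ is not a polynomial, then $E(f,\Sigma_n^{\sigma,d})_{C(K)}\to0$ for every $f\in C(K)$; see \cite{LLPS}. Rates are known under smoothness assumptions \cite{Barron,Maiorov}, but continuity alone gives none. Indeed, Almira, Lopez-de-Teruel, Romero-L\'opez and Voigtlaender \cite[Theorem~6]{ALRV} proved that if $d\geq2$ and $K$ has nonempty interior, then for every null-sequence $\{\eps_n\}_{n\in\N}$ there is $f\in C(K)$ with
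\begin{equation}\label{eq:negative}
 E(f,\Sigma_n^{\sigma,d})_{C(K)}\geq E(f,R_n^d)_{C(K)}\geq\eps_n
 \qquad\text{for all } n\in\N \text{ and } \sigma\in C(\R).
\end{equation}
They obtained a similar theorem for networks of any depth, provided that $\sigma$ is rational or a spline with finitely many pieces.

In this paper we ask a question which tells these two theorems apart. Ridge functions depend on the linear structure of $\R^d$, whereas the continuity of $f$ and the hypothesis on $K$ are topological. \emph{Does the difficulty survive a change of variables?} In other words, we approximate $f$ by $F\circ\Phi$, where $F$ is a network and $\Phi$ is a homeomorphism of $\R^d$. The classical model for such a question is the P\'al--Bohr theorem: every real continuous function on the circle has a uniformly convergent Fourier series after a suitable homeomorphic change of variable (see \cite{Olevskii}).

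Functions of the form $F\circ\Phi$ also occur in machine learning, when an invertible network or a neural ODE is followed by a readout $F$. If one extra dimension is available, then $\Phi$ can compute $f$ by itself and a linear readout suffices \cite{ZGUA}. In $L^q$ with $q<\infty$, diffeomorphisms approximate arbitrary bounded maps when $d\geq2$; see \cite{BG}. For the uniform norm and without extra dimensions the situation is different, since $\Phi$ preserves the topology of level sets. This prevents a linear readout from being universal \cite{DDT}; see \cite{KKW} for related obstructions. All the topological complexity of $f$ has to be present in $F$.

Nevertheless, in Section~\ref{sec:rate} we prove that for every $d\geq2$, every compact $K\subset\R^d$, every $f\in C(K)$ and every $n\in\N$, there are a diffeomorphism $\Phi$ of $\R^d$ and a function $F\in R_n^d$ such that
\[
 \|f-F\circ\Phi\|_{C(K)}\leq 10\cdot 4^{-n/(10^6d^4)}\,\|f\|_{C(K)} .
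\]
Thus the absence of any rate is replaced by an exponential rate, which involves no modulus of continuity and has no curse of dimension. The map $\Phi$ depends on $f$ and on $n$. We do not know whether the rate is optimal.

One may instead ask for a single $\Phi$ that serves all $f$. By \eqref{eq:negative}, this is hopeless if $K$ has an interior point. In Section~\ref{sec:thin} we show that there is no other obstruction. There is a finite set $\mathcal D\subset\Z^d$, depending only on $d$, such that for every compact $K\subset\R^d$ with empty interior one can find a homeomorphism $\Phi$ of $\R^d$, arbitrarily close to the identity, for which every $f\in C(K)$ has an exact representation
\[
 f(x)=\sum_{a\in\mathcal D}g_a\big(a\cdot\Phi(x)\big)\qquad(x\in K),\qquad g_a\in C(\R).
\]
Hence the hypothesis on $K$ in \eqref{eq:negative} is the weakest possible one that is invariant under homeomorphisms of $\R^d$.

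The closest earlier results are the superposition theorems of Kolmogorov \cite{Kolmogorov} and Ostrand \cite{Ostrand}. They embed a compact metric space of dimension $m$ in $\R^{2m+1}$ in such a way that every continuous function on it is a sum of functions of the coordinates, and Sternfeld \cite{Sternfeld} showed that $2m+1$ cannot be lowered when $m\geq2$. These theorems concern sets of less than half the ambient dimension. By allowing more directions than coordinates, we reach codimension one. For hypersurfaces we also mention \cite{GJ}, where it is shown that measures on a quadric are determined by two generic projections; those projections, however, have $(d-1)$-dimensional range. Accounts of representation by ridge functions on a given set can be found in \cite{Ismailov,Pinkus}.

Both positive results apply to neural networks with a suitable activation function. Following Maiorov and Pinkus \cite{MP}, Guliyev and Ismailov \cite{GI} constructed a $C^\infty$ sigmoidal function $\sigma_0$ such that $\Sigma_2^{\sigma_0,1}$ is dense in $C(\R)$ for uniform convergence on compact sets. Every element of $R_n^d$ is therefore a locally uniform limit of elements of $\Sigma_{2n}^{\sigma_0,d}$. For rational and spline activation functions the answer to our question is the opposite one. In Section~\ref{sec:negative} we observe that for these, and for any number of layers, a single target function can be arbitrarily hard in every coordinate system.

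\section{A positive result for networks with a single hidden layer}\label{sec:rate}

In this section and the next, $d\geq2$. We write $B_r(x)$ for the open Euclidean ball. For an open set $U\subset\R^d$, let $\Diff(U)$ be the group of $C^\infty$ diffeomorphisms of $\R^d$ that are the identity outside a compact subset of $U$. Each of them maps $U$ onto $U$. We put $\disp\Psi:=\sup_x|\Psi(x)-x|$. We also use the vectors
\[
 v_t:=(1,t,\dots,t^{d-1})\qquad(t\in\N),
\]
any $d$ of which are linearly independent.

We need two ways of moving sets. The first one is standard; see \cite{MV}.

\begin{lemma}\label{lem:transitive}
Let $W\subset\R^d$ be open and connected. Every injective map from a finite subset of $W$ into $W$ is the restriction of an element of $\Diff(W)$.
\end{lemma}

The second one is a version of the radial projection onto a skeleton, familiar from the deformation theorem of Federer and Fleming \cite{FF}. Our cells are allowed to overlap, so that their faces can later be put in general position.

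\begin{lemma}\label{lem:push}
Let $R,h>0$, let $\Lambda\subset h\Z^d$ be finite, and for $z\in\Lambda$ let $Q_z\subset B_{Rh}(z)$ be open and convex. Let $A\subset\bigcup_zQ_z$ be a compact set that contains none of the $Q_z$. Then for every open set $V$ containing $Z:=\bigcup_z\partial Q_z$ there is $\Psi\in\Diff(\bigcup_zQ_z)$ with
\[
 \Psi(A)\subset V\qquad\text{and}\qquad\disp\Psi\leq C(d,R)\,h .
\]
\end{lemma}

\begin{proof}
Let $L:=\lceil2R\rceil$. List the sets as $Q_1,\dots,Q_s$ so that those whose indices $z$ are congruent modulo $Lh\Z^d$ are consecutive. Since $Z$ is nowhere dense, we can choose $p_j\in Q_j\setminus(A\cup Z)$. Remove these points from $V$.

Starting from $A_0:=A$, we construct $\Psi_j\in\Diff(Q_j)$ such that
\[
 A_j:=\Psi_j(A_{j-1})\subset V\cup\big(A\setminus(Q_1\cup\dots\cup Q_j)\big).
\]
Since $p_j\notin A_{j-1}$, some ball $B\subset Q_j$ about $p_j$ misses $A_{j-1}$. The set $Q_j\setminus V$ is compact, so it lies, together with $p_j$, in a compact convex set $P\subset Q_j$. Take $\chi\in C_c^\infty(Q_j)$ with $\chi=1$ on $P$. The flow of the vector field $\chi(x)(p_j-x)$ carries $P$ into $B$ in finite time. Let $\Psi_j$ be the inverse of this flow map. Then $\Psi_j(B)\supset Q_j\setminus V$, and hence $\Psi_j(A_{j-1}\cap Q_j)\subset V$, as required.

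The map $\Psi:=\Psi_s\circ\dots\circ\Psi_1$ sends $A$ into $V$. The sets $Q_z$ in one congruence class are pairwise disjoint, so $\disp\Psi\leq L^d\cdot2Rh$.
\end{proof}

The next lemma is the source of all our ridge functions in this section. Averaging slabs in order to obtain a bump is a familiar device. Here it is combined with the fact that any number of translates of one very flat bump use the same directions and do not interfere. Note that $G$ does not depend on $\gamma$.

\begin{lemma}\label{lem:bump}
Let $U\subset\Omega\subset\R^d$ be bounded open sets, let $m\in\N$ and $\delta>0$, and let $A\subset U$ be a compact set that contains no ball of radius $\delta$. Then there is $G\in R_{dm}^d$ with the following properties:
\begin{itemize}
\item[$(i)$] $0\leq G\leq1$ on $\Omega$, and $G\leq d/m$ on $\Omega\setminus U$.
\item[$(ii)$] For every $\gamma>0$ there is $\Psi\in\Diff(U)$ such that $\disp\Psi\leq3\sqrt d\,\delta$, the set $\Psi(A)$ has Lebesgue measure less than $\gamma$, and $G\geq1/d$ on $\Psi(A)$.
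\end{itemize}
\end{lemma}

\begin{proof}
If $A$ is empty, take $G=0$. Otherwise, choose $\chi\in C_c(\R)$ with $0\leq\chi\leq1$, equal to $1$ on so large an interval that
\[
 \beta(y):=\frac1m\sum_{t=1}^m\chi(v_t\cdot y)
\]
equals $1$ on $[-2,2]^d$. The set on which at least $d$ summands are nonzero is bounded. Hence there is $\rho>0$ such that $\beta(y)\leq d/m$ for $|y|\geq\rho$.

Fix an open set $U'\supset A$ whose closure lies in $U$. For $h>0$, let $\Lambda$ consist of the points of $h\Z^d$ at distance at most $h/2$ from $U'$ in the maximum norm. For $z\in\Lambda$ let $Q_z:=c_z+(-h,h)^d$, where $\|c_z-z\|_\infty<h/4$ and the $c_z$ are chosen so that no two faces of these cubes lie in the same hyperplane. The cubes cover $U'$, and $Q_z\subset B_{Rh}(z)$ with $R=2\sqrt d$. Let $\Gamma_i$ be the set of centres of the faces that are orthogonal to the $i$-th coordinate axis. Take $h$ so small that $C(d,R)h\leq\delta$, and that all the cubes and all the balls $B_{\rho h}(q)$ with $q\in\bigcup_i\Gamma_i$ lie in $U$.

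For $\lambda\geq1/h$, let $D_i$ be the diagonal matrix whose $i$-th entry is $\lambda$ and whose other diagonal entries are $1/h$. Define
\[
 G_i(x):=\sum_{q\in\Gamma_i}\beta\big(D_i(x-q)\big),\qquad G:=\frac1d\sum_{i=1}^dG_i .
\]
Each $G_i$ is a sum of ridge functions in the $m$ directions $D_iv_t$, so $G\in R_{dm}^d$. If $x\in\Omega$ and $\beta(D_i(x-q))\neq0$, then $\lambda|x_i-q_i|$ is bounded by a constant independent of $\lambda$. The numbers $q_i$, $q\in\Gamma_i$, are distinct. We can thus fix $\lambda$ so large that at each point of $\Omega$ at most one term of $G_i$ is nonzero. Since $|D_i(x-q)|\geq\rho$ for $x\notin U$, this proves $(i)$. Moreover, $G\geq1/d$ on a neighbourhood of the null set $Z:=\bigcup_z\partial Q_z$.

To prove $(ii)$, we first make a hole in $A$ inside each cube $Q_z$. Choose $p_z\in Q_z$ with no coordinate in $2\delta\Z$. If $p_z\in U'$, let $P$ be the open cube of the grid $2\delta\Z^d$ that contains $p_z$, and let $W$ be the component of $U'\cap P$ that contains $p_z$. We claim that $W\not\subset A$. Otherwise the closure of $W$ in $P$ would lie in $A\cap P\subset U'\cap P$ and would therefore equal $W$. This gives $P=W\subset A$, although $P$ contains a ball of radius $\delta$. So $W\setminus A$ is a nonempty open set.

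The sets $W$ that arise in this way are equal or disjoint. Applying Lemma~\ref{lem:transitive} in each of them, we obtain $\Theta\in\Diff(U')$ with $\disp\Theta\leq2\sqrt d\,\delta$ and $\Theta^{-1}(p_z)\notin A$ for all $z\in\Lambda$. (For $p_z\notin U'$ this is automatic.) Thus $\Theta(A)\subset U'$ contains no $Q_z$. Apply Lemma~\ref{lem:push} to $\Theta(A)$ and to a neighbourhood $V$ of $Z$ of measure less than $\gamma$ on which $G\geq1/d$. Composing the resulting map with $\Theta$ proves $(ii)$.
\end{proof}

We can now reduce an error by a fixed factor, provided that it is already small on a sufficiently dense set.

\begin{prop}\label{prop:reduce}
Let $\Omega\subset\R^d$ be bounded and open, and let $F\in C(\R^d)$, $M\in\N$ and $\eta>0$. There is $\delta>0$ with the following property. Suppose that $K\subset\Omega$ is compact, that $g\in C(K)$ satisfies $\|g-F\|_{C(K)}\leq M\eta$, and that $\{x\in K\colon|g(x)-F(x)|\geq\eta\}$ contains no ball of radius $\delta$. Then there are $\Psi\in\Diff(\Omega)$ and $G\in R^d_{4M^2d^4}$ such that
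\[
 \|g-(F+G)\circ\Psi\|_{C(K)}\leq2\eta .
\]
\end{prop}

\begin{proof}
By scaling, we may assume that $\eta=1$. Put $J:=Md$, $m:=2Md^2$ and $\kappa:=d/m=1/(2J)$. For each $H\in C(\R^d)$ fix $\delta(H)>0$ such that $|H(x)-H(y)|\leq\kappa$ whenever $x,y\in\Omega$ and $|x-y|\leq3\sqrt d\,\delta(H)$. We show that $\delta:=\delta(F)$ works. Set
\[
 u_j:=1+2\kappa j,\qquad w_j:=\max\{1,M-j/d\}+2\kappa j .
\]
Starting from $(K_0,g_0,F_0):=(K,g,F)$, we construct triples $(K_j,g_j,F_j)$ such that
\begin{itemize}
\item[$(a)$] $|g_j-F_j|\leq w_j$ on $K_j$;
\item[$(b)$] $\{x\in K_j\colon|g_j(x)-F_j(x)|\geq u_j\}$ contains no ball of radius $\delta(F_j)$.
\end{itemize}

Given the $j$-th triple, extend $r:=g_j-F_j$ continuously to $\Omega$. Apply Lemma~\ref{lem:bump}, with $\delta(F_j)$ in place of $\delta$, to
\[
 A^\pm:=\{x\in K_j\colon\pm r(x)\geq u_j\}\subset U^\pm:=\{x\in\Omega\colon\pm r(x)>0\}.
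\]
This yields $G^\pm\in R_{dm}^d$, and we put $F_{j+1}:=F_j+G^+-G^-$. Only now do we choose $\Psi^\pm\in\Diff(U^\pm)$, taking for $\gamma$ half the volume of a ball of radius $\delta(F_{j+1})$. Let
\[
 \Psi_j:=\Psi^+\circ\Psi^-,\qquad K_{j+1}:=\Psi_j(K_j),\qquad g_{j+1}:=g_j\circ\Psi_j^{-1}.
\]
For $x\in K_j$ and $y=\Psi_j(x)$ we have
\[
 g_{j+1}(y)-F_{j+1}(y)=\big[r(x)-G^+(y)\big]+G^-(y)+\big[F_j(x)-F_j(y)\big].
\]
Suppose that $r(x)>0$. Then $y=\Psi^+(x)\in U^+$, so each of the last two terms has modulus at most $\kappa$. If $x\notin A^+$, the first term lies in $(-1,u_j)$. If $x\in A^+$, it lies in $[0,w_j-1/d]$. The case $r(x)<0$ is symmetric. If $r(x)=0$, then $y=x$ and the whole expression has modulus at most $\kappa$.

Hence $|g_{j+1}-F_{j+1}|\leq w_{j+1}$ on $K_{j+1}$, and $|g_{j+1}-F_{j+1}|<u_{j+1}$ outside $\Psi^+(A^+)\cup\Psi^-(A^-)$. The latter set has too small a measure to contain a ball of radius $\delta(F_{j+1})$. This proves $(a)$ and $(b)$ for $j+1$.

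Finally, $w_J=2$, and $G:=F_J-F$ is a sum of $2dmJ=4M^2d^4$ ridge functions. Take $\Psi:=\Psi_{J-1}\circ\dots\circ\Psi_0$.
\end{proof}

In order to iterate Proposition~\ref{prop:reduce}, we must restore its density hypothesis after each use. We do so by carrying points at which the target takes the value $F(x)$ to prescribed places $x$. This would be costly where $F$ overshoots a local extremum of the target. For this reason we approximate, at each stage, a version of $f$ whose extrema have been slightly flattened. The following is the main result of this section.

\begin{theorem}\label{thm:rate}
Let $d\geq2$ and $N:=10^6d^4$. For every compact $K\subset\R^d$, every $f\in C(K)$ and every $n\in\N$, there are $\Phi\in\Diff(\R^d)$ and $F\in R_n^d$ such that
\[
 \|f-F\circ\Phi\|_{C(K)}\leq10\cdot4^{-n/N}\,\|f\|_{C(K)} .
\]
\end{theorem}

\begin{proof}
By scaling and the Tietze extension theorem, we may assume that $K$ is a closed ball centred at $0$ and that $f(K)=[-1,1]$. Let $K^\circ$ be its interior, and let $\Omega\supset K$ be an open ball.

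\smallskip\noindent
\textbf{Step 1 (Flattening the extrema):}
For $k\geq0$ put $\eps_k:=4^{-k}$. For $x\in K$, let $W_k(x)$ be the component containing $x$ of the set $\{y\in K\colon|f(y)-f(x)|<3\eps_k\}$. It is relatively open in $K$ and path connected. We claim that there is $f_k\in C(K)$ with
\begin{equation}\label{eq:flat}
 [f_k(x)-\eps_k,\,f_k(x)+\eps_k]\subset f\big(W_k(x)\big)\qquad\text{for all }x\in K .
\end{equation}
Note that \eqref{eq:flat} implies $|f_k-f|<2\eps_k$.

Since $W_0(x)=K$, we can take $f_0:=0$. Let $k\geq1$ and $x_0\in K$. Follow a segment from $x_0$ towards a point at which $|f-f(x_0)|\geq1$, and stop when $|f-f(x_0)|$ first equals $2\eps_k$. On this piece, $f$ takes all values in an interval $[c-\eps_k,c+\eps_k]$. The piece lies in $W_k(x)$ for all $x\in K$ near $x_0$, so the constant $c$ satisfies \eqref{eq:flat} near $x_0$. Since $f(W_k(x))$ is an interval, \eqref{eq:flat} is a convex condition on $f_k(x)$. A partition of unity now proves the claim.

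We shall construct $\Phi_k\in\Diff(\Omega)$ and $F_k\in R_{kN}^d$ with
\begin{equation}\label{eq:induction}
 \|f_k-F_k\circ\Phi_k\|_{C(K)}\leq\eps_k/2 .
\end{equation}
Then $\|f-F_k\circ\Phi_k\|_{C(K)}\leq\frac52\,4^{-k}$, and the theorem follows with $k=\lfloor n/N\rfloor$. For $k=0$ take $F_0=0$ and $\Phi_0=\mathrm{id}$. Assume now that \eqref{eq:induction} holds for some $k$, and write $\eps:=\eps_k$.

\smallskip\noindent
\textbf{Step 2 (Matching values on a fine net):}
Let $\delta$ be given by Proposition~\ref{prop:reduce} for $F_k$, $M:=432$ and $\eta:=\eps/16$. Choose a finite set $X\subset K^\circ$ such that every point of $\Phi_k(K)$ is at distance less than $\delta$ from $\Phi_k(X)$.

Let $x\in X$. By \eqref{eq:flat} and since $|f_{k+1}-f|<\eps/2$, the function $f_{k+1}$ takes on $W_k(x)$ every value in $[f_k(x)-\eps/2,f_k(x)+\eps/2]$. By \eqref{eq:induction}, one of these values is $F_k(\Phi_k(x))$. Hence there are infinitely many points $y_x\in W_k(x)\cap K^\circ$ with
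\begin{equation}\label{eq:match}
 |f_{k+1}(y_x)-F_k(\Phi_k(x))|<\eta .
\end{equation}
We choose the $y_x$ pairwise distinct and outside $X$, and denote their set by $Y$.

Join $x$ to $y_x$ by a path $p\colon[0,1]\to W_k(x)$. Replacing $p(t)$ by $(1-st(1-t))\,p(t)$ with a small $s>0$, we may assume that the path lies in $K^\circ$. Choose $\ell(x)\in\Z$ with $|f(x)-6\eps\ell(x)|\leq3\eps$. Then $x$ and $y_x$ lie in the same component of $S_{\ell(x)}$, where
\[
 S_\ell:=\{y\in K^\circ\colon|f(y)-6\eps\ell|<6\eps\}.
\]
The open sets $S_\ell$ with even $\ell$ are pairwise disjoint. Applying Lemma~\ref{lem:transitive} in finitely many of their components, we get $\Theta_0\in\Diff(K^\circ)$ that interchanges $x$ and $y_x$ whenever $\ell(x)$ is even, fixes the other points of $X\cup Y$, and satisfies $|f\circ\Theta_0-f|\leq12\eps$. Define $\Theta_1$ in the same way for odd $\ell$. Then $\Theta:=\Theta_1\circ\Theta_0$ satisfies
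\[
 \Theta(K)=K,\qquad\Theta(y_x)=x\quad(x\in X),\qquad|f\circ\Theta-f|\leq24\eps .
\]

\smallskip\noindent
\textbf{Step 3 (Reducing the error):}
Let $g:=f_{k+1}\circ(\Phi_k\circ\Theta)^{-1}$ on $\Phi_k(K)$. Passing through $f$, $f\circ\Theta$ and $f_k\circ\Theta$, we find that on $K$
\[
 |f_{k+1}-F_k\circ\Phi_k\circ\Theta|\leq\frac\eps2+24\eps+2\eps+\frac\eps2=27\eps=M\eta .
\]
Thus $|g-F_k|\leq M\eta$ on $\Phi_k(K)$. By \eqref{eq:match}, we have $|g-F_k|<\eta$ on $\Phi_k(X)$, so the subset of $\Phi_k(K)$ on which $|g-F_k|\geq\eta$ contains no ball of radius $\delta$. Proposition~\ref{prop:reduce} provides $\Psi\in\Diff(\Omega)$ and $G\in R_N^d$, since $4\cdot432^2<10^6$. With
\[
 F_{k+1}:=F_k+G\qquad\text{and}\qquad\Phi_{k+1}:=\Psi\circ\Phi_k\circ\Theta
\]
we obtain $\|f_{k+1}-F_{k+1}\circ\Phi_{k+1}\|_{C(K)}\leq2\eta=\eps_{k+1}/2$. This completes the induction.
\end{proof}

\begin{remark}
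\emph{(i)} Some growth of $N$ with $d$ is necessary. If $n<d$, every $F\in R_n^d$ is constant along the lines of some direction, so all components of the level sets of $F\circ\Phi$ are unbounded. A function that equals $1$ at the centre of a ball and $-1$ on its boundary is then at distance at least $1$ from $F\circ\Phi$.

\emph{(ii)} Each application of Lemma~\ref{lem:bump} introduces new directions. We have not been able to decide whether a bounded number of ridge functions already gives arbitrary accuracy, nor whether one homeomorphism $\Phi=\Phi_f$ can serve for all $n$.
\end{remark}

\section{A positive result for compact sets with empty interior}\label{sec:thin}

We now have to fix the directions in advance, so the flat bumps of Lemma~\ref{lem:bump} are not available. We use arrangements of hyperplanes instead. Put $\mathcal N:=\{v_1,\dots,v_{d^2}\}$, $m:=d\,2^{d^2+d+2}$, and
\[
 \mathcal D:=\big\{b_1+sb_2+\dots+s^{k-1}b_k\colon1\leq k\leq d,\ b_1,\dots,b_k\in\mathcal N,\ s\in\{1,\dots,m\}\big\}.
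\]
This is a set of $2^{\mathcal O(d^2)}$ nonzero integer vectors. Let $\mathcal F$ be the convex set of all functions
\[
 \sum_{a\in\mathcal D}g_a(a\cdot x)\qquad\text{with }g_a\in C(\R)\text{ and }|g_a|\leq2^{d+1}.
\]
The next lemma says that $\mathcal F$ can distinguish any two sets that are distinguished by the incidences of a generic arrangement, however many hyperplanes it has.

\begin{lemma}\label{lem:arrangement}
Let $I\subset\N$ be finite and let $\ell_i(x)=b_i\cdot x-c_i$ for $i\in I$, where $b_i\in\mathcal N$ and the numbers $c_i$ are linearly independent over $\Q$. Put $S(x):=\{i\in I\colon\ell_i(x)=0\}$.
\begin{itemize}
\item[$(a)$] We have $\#S(x)\leq d$ for all $x\in\R^d$.
\item[$(b)$] Let $Z^+,Z^-\subset\R^d$ be compact sets such that $S(x)\neq S(x')$ for all $x\in Z^+$ and $x'\in Z^-$. Then there is $F\in\mathcal F$ with $\pm F>1/2$ on $Z^\pm$.
\end{itemize}
\end{lemma}

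\begin{proof}
$(a)$ The independent numbers $c_i$ with $i\in S(x)$ lie in the $\Q$-span of the $d$ coordinates of $x$.

$(b)$ For $T\subset I$, let $\varphi(T):=1$ if $T=S(x)$ for some $x\in Z^+$, and $\varphi(T):=-1$ otherwise. Then $\varphi(S(x))=\pm1$ on $Z^\pm$. For $\#T\leq d$, define $w_T:=\sum_{T'\subset T}(-1)^{\#(T\setminus T')}\varphi(T')$. Then $|w_T|\leq2^d$, and M\"obius inversion gives
\[
 \varphi(S(x))=\sum_{T\subset S(x)}w_T .
\]
For $T=\{i_1<\dots<i_k\}$ with $1\leq k\leq d$, put $\ell_{T,s}:=\sum_js^{j-1}\ell_{i_j}$ and $c_{T,s}:=\sum_js^{j-1}c_{i_j}$. Consider the discontinuous function
\[
 F_*(x):=w_\varnothing+\frac1m\sum_{1\leq\#T\leq d}w_T\cdot\#\big\{s\in\{1,\dots,m\}\colon\ell_{T,s}(x)=0\big\}.
\]
By independence, the number $c_{T,s}$ determines $T$. Therefore $F_*(x)=w_\varnothing+\sum_{a\in\mathcal D}g_a^*(a\cdot x)$, where each $g_a^*$ has finite support and $|g_a^*|\leq2^d$.

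Fix $x\in\R^d$. A set $T\subset S(x)$ contributes exactly $w_T$ to $F_*(x)$. If $T\not\subset S(x)$, then $s\mapsto\ell_{T,s}(x)$ is a nonzero polynomial of degree less than $d$, so $T$ contributes at most $2^dd/m$ in modulus. We next bound the number of sets that contribute at all. The numbers $c_{T,s}$ with $\ell_{T,s}(x)=0$ lie in the $\Q$-span of the coordinates of $x$. Hence they are all rational combinations of at most $d$ among them. By independence, every contributing set $T$ is contained in the union of the corresponding sets, and this union has at most $d^2$ elements. So at most $2^{d^2}$ sets contribute, and
\[
 |F_*(x)-\varphi(S(x))|\leq2^{d^2}\,2^dd/m=1/4 .
\]
In particular, $\pm F_*\geq3/4$ on $Z^\pm$.

Replacing the point values of the $g_a^*$ by tent functions of shrinking width, we get $F_j\in\mathcal F$ that converge to $F_*$ pointwise and boundedly. The sets $Z^\pm$ are disjoint, so the formula $u_j:=\max\{0,\frac34\mp F_j\}$ on $Z^\pm$ defines $u_j\in C(Z^+\cup Z^-)$. By dominated convergence, $u_j\to0$ weakly. By Mazur's lemma, some convex combination of the $u_j$ has norm less than $1/4$. The same convex combination of the $F_j$ is the required function $F$.
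\end{proof}

Next we move two given sets close to sets $Z^\pm$ of this kind. The second set is treated at a much finer scale than the first.

\begin{prop}\label{prop:separate}
Let $\Omega\subset\R^d$ be open, let $A^+,A^-\subset\Omega$ be disjoint compact sets with empty interior, and let $\eps>0$. Then there are $\Psi\in\Diff(\Omega)$ and $F\in\mathcal F$ such that $\disp\Psi<\eps$ and $\pm F>1/2$ on $\Psi(A^\pm)$.
\end{prop}

\begin{proof}
Since $\mathcal F$ contains the constants $\pm1$, we may assume that both sets are nonempty. A nonzero vector is orthogonal to at most $d-1$ elements of $\mathcal N$. By compactness, there is $\kappa>0$ such that
\begin{equation}\label{eq:few}
 \#\{b\in\mathcal N\colon|b\cdot(x-y)|<\kappa|b|\}\leq d-1\qquad\text{for all }x\in A^+,\ y\in A^- .
\end{equation}
In particular, the distance between $A^+$ and $A^-$ is at least $\kappa$.

By an \emph{$h$-box at $z$} we mean a set
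\[
 Q=\{x\colon\alpha_j<b_j\cdot x<\alpha_j'\text{ for }j=1,\dots,d\},
\]
where the normals $b_1,\dots,b_d\in\mathcal N$ are distinct, and where $b_j\cdot z-\alpha_j$ and $\alpha_j'-b_j\cdot z$ lie in the interval $(dh|b_j|,2dh|b_j|)$. Then $B_{dh}(z)\subset Q$ and $\overline Q\subset B_{Rh}(z)$, with $R=R(d)$. The offsets $\alpha_j,\alpha_j'$ range over open intervals. We may and do choose the offsets of all boxes below to be jointly linearly independent over $\Q$.

Take $h>0$ so small that $C(d,R)h<\eps$, and that $(R+d)h$ is less than $\kappa/2$ and less than the distance from $A^+\cup A^-$ to $\R^d\setminus\Omega$. Place an $h$-box, with arbitrary normals, at each point of $h\Z^d$ at distance less than $dh$ from $A^+$. These boxes cover $A^+$, and for each of them there is $x_Q\in A^+$ with $\overline Q\subset B_{(R+d)h}(x_Q)$. Let $Z^+$ be the union of their boundaries.

By Lemma~\ref{lem:arrangement}$(a)$ and compactness, there is $h'\in(0,h)$ such that, for each $y\in A^-$, the ball $B_{(R+d)h'}(y)$ meets at most $d$ of the face hyperplanes of these boxes. Let $\mathcal Q(y)$ be the set of boxes to which those hyperplanes belong, so that $\#\mathcal Q(y)\leq d$. For each $z'\in h'\Z^d$ at distance less than $dh'$ from $A^-$, fix $y\in A^-\cap B_{dh'}(z')$. By \eqref{eq:few}, at least $d^2-d(d-1)=d$ vectors $b\in\mathcal N$ satisfy
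\begin{equation}\label{eq:allowed}
 |b\cdot(x_Q-y)|\geq\kappa|b|\qquad\text{for all }Q\in\mathcal Q(y).
\end{equation}
Place at $z'$ an $h'$-box $Q'$ with such normals, and note that $\overline{Q'}\subset B_{(R+d)h'}(y)$. These boxes cover $A^-$ and are disjoint from the boxes of the first family. Let $Z^-$ be the union of their boundaries.

Consider the arrangement of the face hyperplanes of both families. Let $x\in\partial Q$ and $x'\in\partial Q'$, where $Q$ belongs to the first family and $Q'$, with its point $y$, to the second. Suppose that $S(x)=S(x')$. Then $x'$ lies on a face hyperplane of $Q$, so $Q\in\mathcal Q(y)$. Also, $x$ and $x'$ lie on a common face hyperplane of $Q'$, with normal $b$, say. Hence
\[
 |b\cdot(x_Q-y)|\leq|b|\,\big(|x_Q-x|+|x'-y|\big)<\kappa|b|,
\]
which contradicts \eqref{eq:allowed}. Lemma~\ref{lem:arrangement}$(b)$ thus provides $F\in\mathcal F$ such that the open sets $V^\pm:=\{\pm F>1/2\}$ contain $Z^\pm$.

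Since $A^\pm$ contains no box, Lemma~\ref{lem:push} moves $A^\pm$ into $V^\pm$. The two diffeomorphisms have disjoint supports, and their composition is the desired $\Psi$.
\end{proof}

For a bounded open set $\Omega$, let $\mathcal H(\Omega)$ be the group of homeomorphisms of $\R^d$ that are the identity outside $\Omega$, with the topology of uniform convergence. It is a Baire space, because this topology is induced by the complete metric $\|\Phi-\Psi\|_\infty+\|\Phi^{-1}-\Psi^{-1}\|_\infty$. The remaining argument follows Kahane's proof \cite{Kahane} of Kolmogorov's theorem.

\begin{theorem}\label{thm:thin}
Let $d\geq2$, let $\Omega\subset\R^d$ be bounded and open, and let $K\subset\Omega$ be compact. The following are equivalent:
\begin{itemize}
\item[$(a)$] $K$ has empty interior.
\item[$(b)$] For all $\Phi$ in a dense $G_\delta$ subset of $\mathcal H(\Omega)$, every $f\in C(K)$ can be written as
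\[
 f(x)=\sum_{a\in\mathcal D}g_a\big(a\cdot\Phi(x)\big)\qquad(x\in K),\qquad\text{with }g_a\in C(\R).
\]
\item[$(c)$] There are a homeomorphism $\Phi$ of $\R^d$ and a null-sequence $\{\eps_n\}_{n\in\N}$ such that no $f\in C(\Phi(K))$ satisfies $E(f,R_n^d)_{C(\Phi(K))}\geq\eps_n$ for all $n\in\N$.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly $(b)$ implies $(c)$. If $K$ has an interior point, then so does $\Phi(K)$, and \eqref{eq:negative} holds on $\Phi(K)$. Thus $(c)$ implies $(a)$.

Assume $(a)$. Consider the countably many pairs $(A^+,A^-)$ of disjoint sets, each of which is the intersection of $K$ with a finite union of closed balls of rational centre and radius. For each pair, the set
\[
 \big\{\Phi\in\mathcal H(\Omega)\colon\text{some }F\in\mathcal F\text{ satisfies }\pm F\circ\Phi>1/2\text{ on }A^\pm\big\}
\]
is open. It is dense by Proposition~\ref{prop:separate}, applied to the sets $\Phi(A^\pm)$, which have empty interior. Let $\Phi$ belong to all these open dense sets.

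Every $F\in\mathcal F$ is bounded by $L:=2^{d+1}\#\mathcal D$. Given $f\in C(K)$ of norm $1$, choose a pair with $A^\pm\supset\{\pm f\geq1/2\}$, and a corresponding $F$. Put $f':=f-(4L)^{-1}F\circ\Phi$. Where $\pm f\geq1/2$, we have $1/4\leq\pm f'\leq1-1/(8L)$. Elsewhere, $|f'|\leq3/4$. Hence $\|f'\|_{C(K)}\leq\theta:=1-1/(8L)$.

Iterating, we obtain $f=\sum_{j\geq0}\lambda_jF_j\circ\Phi$ on $K$, with $F_j\in\mathcal F$ and $0\leq\lambda_j\leq\theta^j$. For each $a\in\mathcal D$, the series of the corresponding univariate functions converges uniformly on $\R$. This proves $(b)$.
\end{proof}

\begin{remark}
\emph{(i)} Taking $K=[0,1]^k\times\{0\}\subset\R^{k+1}$, we get finitely many fixed continuous functions $\phi_q$, \emph{spanning a space of dimension at most $k+1$}, such that every $f\in C([0,1]^k)$ equals $\sum_qg_q\circ\phi_q$ with $g_q\in C(\R)$. For $k\geq2$ this dimension is optimal. Indeed, if $k$ functions spanned the $\phi_q$, they would embed the cube in $\R^k$. The image would have nonempty interior by invariance of domain, contrary to \eqref{eq:negative}.

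\emph{(ii)} In contrast to Theorem~\ref{thm:rate}, the map $\Phi$ in $(b)$ cannot be of class $C^1$ if $K$ contains a two-dimensional square. By a theorem of Vitushkin, linear superpositions with finitely many fixed $C^1$ inner functions never exhaust $C([0,1]^2)$; see \cite{VH}.
\end{remark}

\section{A negative result for networks with several hidden layers}\label{sec:negative}

The preceding constructions use univariate functions that oscillate arbitrarily often. For rational and spline activation functions, a change of variables does not help. As in \cite{ALRV}, let $\tau_{r,n}^{\sigma,d}$ be the set of functions on $\R^d$ computed by feedforward networks with activation function $\sigma$, at most $r$ hidden layers and $n$ units per layer. The idea of measuring the complexity of a network $F$ by the topology of $\{F>0\}$ is taken from Bianchini and Scarselli \cite{BS}.

We use the following standard fact; see \cite[Chapter~3]{vdD}. If $S\subset\R^p\times\R^d$ is semialgebraic, then the number of connected components of $\{x\colon(w,x)\in S\}$ is bounded independently of $w\in\R^p$.

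\begin{theorem}\label{thm:negative}
Let $d\in\N$, and let $K\subset\R^d$ be compact with nonempty interior. Let $\sigma\in C(\R)$ be rational, or piecewise polynomial with finitely many pieces. Let $\{r_k\}_{k\in\N}$ and $\{n_k\}_{k\in\N}$ be sequences of natural numbers, and let $\{\eps_k\}_{k\in\N}$ be a null-sequence. Then there is $f\in C(K)$ such that
\[
 \|f-F\circ\Phi\|_{C(K)}\geq\eps_k
\]
for all $k\in\N$, all $F\in\tau_{r_k,n_k}^{\sigma,d}$ and all homeomorphisms $\Phi$ of $\R^d$.
\end{theorem}

\begin{proof}
We may assume that $\eps_k>0$. For each architecture, the output of the network is a semialgebraic function of the weights and the input. Hence there is $\nu_k\in\N$ such that $\{F>0\}$ has fewer than $\nu_k$ components for every $F\in\tau_{r_k,n_k}^{\sigma,d}$.

Choose pairwise disjoint closed balls $B_{k,j}\subset K$, where $k\in\N$ and $1\leq j\leq\nu_k$. Let $f_{k,j}\in C(\R^d)$ be supported in $B_{k,j}$, have norm $\eps_k$, and be equal to $\eps_k$ at the centre and to $-\eps_k$ on the concentric sphere of half the radius. Since $\eps_k\to0$, the series $f:=\sum_{k,j}f_{k,j}$ converges uniformly.

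Suppose that $\|f-F\circ\Phi\|_{C(K)}<\eps_k$ for some $F\in\tau_{r_k,n_k}^{\sigma,d}$. Then the set $\{F\circ\Phi>0\}$ contains the centres of $B_{k,1},\dots,B_{k,\nu_k}$ and misses the spheres around them. It therefore has at least $\nu_k$ components. But $\Phi$ maps it homeomorphically onto $\{F>0\}$, a contradiction.
\end{proof}

\end{document}
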